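# The Exact Rate of Federated Averaging under Temporally and Spatially Correlated Client Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The devices in a federated learning (FL) system come and go in patterns that persist over time and are shared within groups. Rodio et al. modeled these patterns by a Markov chain and bounded the optimization error of FedAvg on strongly convex problems. Their bound decays at best as $T^{-1/2}$ in the number of rounds $T$, and it charges the whole population for its slowest client. We prove a sharper bound for populations made of independent clusters, each driven by an arbitrary ergodic chain. This covers a single joint chain as well as independent clients. The bound has no logarithmic factors, and each cluster enters through its own mixing time, weight and heterogeneity. For every cluster profile of unit total weight, we construct an instance on which no non-increasing stepsize schedule and no averaging of the iterates does better by more than a universal constant. The resulting rate has three regimes, with a $T^{-3}$ decay in the middle one. It shows that splitting a population into $m$ independent clusters divides by $m$ both the variance and the condition number that multiplies the mixing time.

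## I. Introduction

Federated learning trains a shared model on data that stay on the clients' devices. In FedAvg [1], the clients that can be reached in a round run a few steps of stochastic gradient descent (SGD), and a server aggregates their updates. The server does not control who can be reached. A device that is available now is likely to remain so, which creates *temporal correlation*. Devices in the same region or network tend to appear together, which creates *spatial correlation*.

Rodio et al. [2] analyzed FedAvg when availability follows a finite Markov chain. Their main theorem proves convergence to the minimizer of a reweighted objective and describes correlation through one spectral quantity of the joint chain. For independent clients this quantity is set by the slowest client, however small its weight, and the bound also contains the number of states, $2^N$ for $N$ clients. Later analyses of Markovian SGD reach the order $1/T$. They still use the mixing time $\tau$ of the joint chain, and they either lose powers of the condition number $\kappa$ or need $T$ to exceed $\kappa\tau$.

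This paper determines the worst-case error of FedAvg up to universal constants. We group the clients into independent clusters and allow any dependence inside a cluster. Our analysis (i) bounds the error cluster by cluster, with stepsizes that may be much larger than $1/(L\tau)$ on $L$-smooth losses; (ii) yields a schedule whose transient lasts order $\kappa+\tau$ rounds, up to a logarithm, instead of $\kappa\tau$; (iii) proves a matching lower bound for all non-increasing schedules and all deterministic averaging rules. The algorithm itself is unchanged.

Section II introduces the problem and reviews earlier work. Section III states the results and Section IV describes the schedule. Section V discusses their scope and Section VI concludes. All proofs are in the Appendix.

## II. Background and Related Works

Each client $k$ in a finite set $\mathcal K$ has a finite dataset with average loss $F_k$. The target objective is $F=\sum_k\alpha_kF_k$, where $\alpha$ is a probability vector. In round $t\ge0$, every client in the available set $A_t$ starts from $w^k_{t,0}=w_t$ and makes $E$ local steps, after which the server aggregates:

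$$
\begin{aligned}
w^k_{t,j+1}&=w^k_{t,j}-\eta_t\nabla F_k(w^k_{t,j},\mathcal B^k_{t,j}),\qquad 0\le j<E,\\
w_{t+1}&=\mathbf{Proj}_W\Big(w_t+\eta_s\sum_{k\in A_t}q_k\,(w^k_{t,E}-w_t)\Big).
\end{aligned}\tag{1}
$$

Here $\mathcal B^k_{t,j}$ is a random batch and $q_k\ge0$ is an aggregation weight. We call $\gamma_t:=\eta_sE\eta_t$ the *effective stepsize*. Let $\pi_k$ be the stationary probability that $k$ is available. Rescaling $\eta_s$, we may assume $\sum_k\pi_kq_k=1$. The iterates then track the *biased objective*

$$F_B:=\sum_kp_kF_k,\qquad p_k:=\pi_kq_k,$$

whose minimizer and minimum we denote by $w_B^*$ and $F_B^*$. The choice $q_k=\alpha_k/\pi_k$ gives $F_B=F$.

Theorem 2 of [2], which builds on [3], [4], bounds $\mathbb E[F_B(\bar w_T)-F_B^*]$ by a ratio with denominator $\sum_t\eta_t$. Its numerator contains the squared initial distance and multiples of $\sum_t\eta_t^2$, so the bound is never better than order $T^{-1/2}$. Correlated participation is also studied in [5], [6], for non-convex losses and with rates of order $T^{-1/2}$.

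The closest upper bounds concern SGD along one Markov chain, without local steps. Even [7, Theorem 4] bounds the squared distance to the optimum by

$$2e^{-T/\kappa}R^2+\tilde O\big(\kappa(\sigma^2+\tau\zeta_{\max}^2)/(\mu^2T)\big).\tag{2}$$

Here $R$ is the initial distance, $\mu$ the strong convexity constant, $\sigma^2$ the gradient noise, and $\zeta_{\max}$ the largest component gradient at the optimum. Passing to function values costs a further factor $\kappa$. Theorem 2 of [7] avoids these factors, but it assumes uniformly bounded gradient dissimilarity and has a transient $\exp(-\Theta(T/(\kappa\tau\ln T)))$. Rates of order $\tau/T$ under the Polyak–Łojasiewicz condition are proved in [8], [9], and lower bounds of that order appear in [7], [9]. None of these bounds separates the clients by their individual mixing times. Other works change the algorithm, through batching and momentum [10] or stored gradients [7], [11].

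The closest lower bound is due to Kim, Cha and Yun [12]. They use rotated quadratics to show that the last iterate of incremental gradient descent with a constant stepsize is slow when there are fewer than $\kappa$ epochs. We borrow their rotation. We add a coordinate that retains the error under decreasing stepsizes and averaging, and we drive the rotation with a chain that mixes.

Our upper bound also uses known tools. These are the stability of convex SGD [13], the Wasserstein comparison of conditional and unconditional laws introduced for sampling without replacement in [14], the Poisson equation [15], the treatment of client drift in [16], and stagewise stepsize halving [17]. The new step is a contraction inequality for the dependence between the model and one cluster. It can be summed over clusters and does not require stepsizes below $1/(L\tau)$.

## III. Analysis

We write $X\lesssim Y$ if $X\le CY$ for a universal constant $C$, and $X\asymp Y$ if both directions hold.

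### A. Main assumptions

**Assumption 1 (Availability).** *The clients are partitioned into clusters. The available clients of cluster $c$ form a set $A^c_t$ determined by the state $Z^c_t$ of a finite, irreducible, aperiodic Markov chain with kernel $P_c$. Each chain starts from its stationary law $\nu_c$, and the chains are independent.*

One cluster gives the general model of [2]. Singleton clusters give the independent clients for which [2] derives its guidelines. Let $\mathrm{tv}_c(t):=\max_z\|P_c^t(z,\cdot)-\nu_c\|_{TV}$, and let $\tau_c\ge1$ be an integer with $\mathrm{tv}_c(\tau_c)\le1/4$. Then $\mathrm{tv}_c(t)\le2^{-\lfloor t/\tau_c\rfloor}$ [18, Section 4.5].

**Assumption 2 (Objectives).** *Each $F_k$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$. The set $W$ is closed and convex. It contains the deterministic initial point $w_0$ and the unconstrained minimizer $w_B^*$.*

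**Assumption 3 (Gradients).** *Batches are independent of each other and of the chains. The gradient $\nabla F_k(w,\mathcal B)$ is unbiased and has variance at most $\sigma_k^2$. If there is more than one cluster, the loss of every sample is convex and $L$-smooth.*

The last requirement holds for regularized linear and logistic regression. It is not needed for the general model of [2].

Let $\kappa:=L/\mu$, $R:=\|w_0-w_B^*\|$ and $g_k:=\nabla F_k(w_B^*)$. Besides $\tau_c$, a cluster is described by its *weight* and its *heterogeneity*,

$$\rho_c:=\max\sum_{k\in A^c_t}q_k,\qquad \zeta_c^2:=\mathbb E\Big\|\sum_{k\in A_t^c}q_kg_k-\sum_{k\in c}p_kg_k\Big\|^2,$$

where the maximum is over the states of its chain. Clusters of weight zero are discarded. The gradient noise and the client drift are measured by

$$\sigma^2:=\frac1E\sum_k\pi_kq_k^2\sigma_k^2,\qquad \Lambda:=\sum_kp_k\Lambda_k,\qquad \Lambda_k:=\frac{(E-1)^2\|g_k\|^2+(E-1)\sigma_k^2}{\eta_s^2E^2}.$$

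Finally, we set

$$\rho:=\max\Big\{\frac1{\eta_s},\sum_c\rho_c\Big\}\ge1,\quad \tau_{\max}:=\max_c\tau_c,\quad \bar\tau:=\max_c\rho_c\tau_c,\quad T_0:=\rho(\kappa+\tau_{\max}).$$

### B. Main theorems

Theorem 1 (proof in Appendix A) replaces Theorem 2 of [2]. It is stated in terms of

$$\vartheta_c(\gamma):=\gamma\tau_c(1+\gamma L\rho_c\tau_c),\qquad \Phi(\gamma):=\gamma\sigma^2+\sum_c\zeta_c^2\min\Big\{\frac1\mu,\vartheta_c(\gamma)\Big\}+L\gamma^2\Lambda .$$

**Theorem 1 (Optimization error for general stepsizes).** *Let Assumptions 1–3 hold, and let the positive effective stepsizes satisfy*

$$\gamma_0\le\frac1{24\mu T_0},\qquad \gamma_{t+1}\le\gamma_t\le2\gamma_{t+8\tau_{\max}}.\tag{3}$$

*Put $\Omega_t:=\prod_{i<t}(1-\mu\gamma_i/16)^{-1}$ and $a_t:=\gamma_t\Omega_{t+1}$. For every $n\ge1$,*

$$\Omega_n\,\mathbb E\|w_n-w_B^*\|^2+\sum_{t<n}\frac{a_t\,\mathbb E[F_B(w_t)-F_B^*]}{1+(\gamma_tL\bar\tau)^2}\;\lesssim\;R^2+\sum_{t<n}a_t\Phi(\gamma_t).\tag{4}$$

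The right-hand side involves neither the number of states nor a uniform gradient bound. A suitable schedule turns (4) into a rate governed by

$$\boxed{\;\mathcal R_T:=\frac{\sigma^2}{\mu^2T}+\sum_c\frac{\zeta_c^2}{\mu^2}\min\Big\{1,\ \frac{\tau_c}{T}+\frac{\kappa\rho_c\tau_c^2}{T^2}\Big\},\qquad \mathcal E_T:=\mu\Big(1+\frac{\kappa\bar\tau}{T}\Big)\mathcal R_T.\;}$$

**Theorem 2 (Convergence rate).** *There are universal constants $C_0,c_0>0$ with the following property. Under Assumptions 1–3, if $T\ge C_0T_0\ln(2\kappa)$, the output $\bar w$ of the schedule of Section IV satisfies*

$$
\begin{aligned}
\mathbb E\|\bar w-w_B^*\|^2&\lesssim B_T:=\mathcal R_T+\frac{\kappa\Lambda}{\mu^2T^2}+R^2e^{-c_0T/T_0},\\
\mathbb E[F_B(\bar w)-F_B^*]&\lesssim\mu\Big(1+\frac{\kappa\bar\tau}T\Big)B_T .
\end{aligned}
$$

The proof is in Appendix B. The drift term vanishes for $E=1$. It is at most $\mathcal R_T$ whenever $\Lambda\le\sigma^2+\sum_c\zeta_c^2$, and $\Lambda$ scales as $\eta_s^{-2}$. Theorem 3 (proof in Appendix C) shows that every term of $\mathcal R_T$ and $\mathcal E_T$ is necessary.

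**Theorem 3 (Matching lower bound).** *Fix $0<\mu\le L$, $E\ge1$, $\eta_s\ge1$, $\sigma\ge0$, and a profile $(\rho_c,\tau_c,\zeta_c)_c$ with $\sum_c\rho_c=1$. Let $T\ge\kappa+\tau_{\max}$. There is a quadratic instance satisfying Assumptions 1–3, with cluster weights $\rho_c$, mixing times at most $\tau_c$, heterogeneities at most $\zeta_c$, noise $\sigma$, and*

$$R^2\le\mathcal R_T,\qquad \Lambda\le\frac{\sigma^2+\sum_c\zeta_c^2}{\eta_s^2\min_c\rho_c},$$

*on which the following holds. For every deterministic schedule $1/L\ge\gamma_0\ge\gamma_1\ge\dots\ge0$ and every deterministic convex combination $\hat w$ of $w_0,\dots,w_T$,*

$$\mathbb E\|\hat w-w_B^*\|^2\gtrsim\mathcal R_T,\qquad \mathbb E[F_B(\hat w)-F_B^*]\gtrsim\mathcal E_T .$$

Theorems 2 and 3 combine into an exact rate.

**Corollary 1 (Exact rate).** *Fix the parameters of Theorem 3, with $\eta_s^2\min_c\rho_c\ge1$. Consider all instances with these cluster weights whose mixing times, heterogeneities and noise are at most the given values, with $\Lambda\le\sigma^2+\sum_c\zeta_c^2$ and initial distance at most $R$. Suppose that $R^2\ge\mathcal R_T>0$ and that $T$ exceeds a sufficiently large universal multiple of $T_0\ln(2\kappa R^2/\mathcal R_T)$. Then the smallest worst-case error over the schedules and outputs of Theorem 3 is $\asymp\mathcal R_T$ in squared distance and $\asymp\mathcal E_T$ in objective value.*

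For one cluster, the condition on the server stepsize is simply $\eta_s\ge1$.

### C. The effect of spatial correlation

Take $m$ equal clusters with $\rho_c=1/m$, $\tau_c=\tau$ and $\zeta_c=G/m$, and no gradient noise. Write $K=T/\tau$ and $\kappa_m=\kappa/m$. Then

$$\mathcal E_T\asymp\frac{G^2}{m\mu}\times\begin{cases}\kappa_m/K,&K\le\sqrt{\kappa_m},\\ \kappa_m^2/K^3,&\sqrt{\kappa_m}\le K\le\kappa_m,\\ 1/K,&K\ge\kappa_m.\end{cases}$$

Independence between clusters reduces the error by a factor $m$ for long horizons and by $m^3$ in the middle regime. For $m=1$, the bound (2) gives $\kappa^2G^2/(\mu K)$ in objective value, up to logarithms. This exceeds the exact rate by the factors $\kappa$, $K^2$ and $\kappa^2$ in the three regimes.

The factor $1+\kappa\bar\tau/T$ in $\mathcal E_T$ also multiplies $\sigma^2$. Correlation therefore amplifies the effect of gradient noise on the objective, although it leaves the noise term of the squared distance unchanged.

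*Guideline A: to stay in the last regime, keep the weight of each cluster below $T/(\kappa\tau_c)$.*

### D. Independent clients

Let each client follow its own two-state chain with second eigenvalue $\lambda_k$. Then $\rho_k=q_k$ and $\zeta_k^2=q_k^2\pi_k(1-\pi_k)\|g_k\|^2$, and we may take $\tau_k=\lceil\ln4/(1-|\lambda_k|)\rceil$. If $T\ge\kappa\max_kq_k\tau_k$, Theorem 2 gives

$$\mathbb E[F_B(\bar w)-F_B^*]\lesssim\frac1{\mu T}\sum_k\frac{p_k^2}{\pi_k}\Big(\frac{\sigma_k^2}E+(1-\pi_k)\tau_k\|g_k\|^2\Big)+\frac{\kappa\Lambda}{\mu T^2}+\mu R^2e^{-c_0T/T_0}.$$

With $N$ clients and $q_k\asymp1/N$, the condition becomes $T\gtrsim\kappa\tau_{\max}/N$. The leading term is a weighted sum of the $\tau_k$, whereas [2] uses the largest $\lambda_k$.

*Guideline B: judge a client by $(1-\pi_k)\tau_k\|g_k\|^2/\pi_k$, and not by its correlation alone.*

### E. Bounding the total error

Theorem 1 of [2], following [19], passes from $F_B$ to $F$ with factors $2\kappa^2$ and $2\kappa^4$. Both can be reduced (proof in Appendix D). Let $w^*$ minimize $F$ on $\mathbb R^d$, let $\Gamma:=\max_k\{F_k(w^*)-\min F_k\}$, and let $\chi^2:=\sum_k(\alpha_k-p_k)^2/p_k$.

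**Proposition 1 (Total error).** *Under Assumption 2, if all $p_k>0$, then for every $w$,*

$$F(w)-F(w^*)\le\Big(1+\min\Big\{\kappa,\max_k\frac{\alpha_k}{p_k}\Big\}\Big)\big(F_B(w)-F_B^*\big)+2\kappa\chi^2\Gamma .$$

## IV. Proposed Schedule

The schedule runs in stages $i=0,\dots,J$, with effective stepsize $\gamma^{(i)}:=2^{-i}/(24\mu T_0)$ in stage $i$. Let $I$ be the last index with $\gamma^{(i)}\ge512/(\mu T)$. Let $J$ be the first index with

$$\gamma^{(i)}\le\gamma_{\rm fin}:=\min\{1/(\mu T),\,1/(L\bar\tau)\}.$$

1. Stage $0$ lasts $\lfloor T/4\rfloor$ rounds. It removes the initial error.
2. Each stage $1\le i\le I$ lasts $\lceil48/(\mu\gamma^{(i)})\rceil$ rounds. These stages bring the squared distance down to order $B_T$.
3. Each stage $I<i<J$ lasts $8\tau_{\max}$ rounds.
4. Stage $J$ takes all remaining rounds. The output $\bar w$ is the average of $w_t$ over this stage.

The last stage is slow enough for the model to be nearly independent of the current state of each cluster. The schedule does not use $\sigma$, $\zeta_c$ or $R$, and it adds no memory or communication to (1).

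## V. Discussion

### A. Scope of the lower bound

Theorem 3 concerns algorithm (1). Methods that store past gradients [7], [11] are outside its scope. Monotonicity of the schedule is used only when $\kappa\bar\tau$ exceeds a constant multiple of $T$, and we do not determine the best non-monotone schedule in that range.

The hard instance has several clients per cluster and $\rho=1$. We do not claim that the bound is tight for singleton clusters or for large $\rho$. Nor do we claim that the drift term is tight when it dominates.

### B. About the transient

Our transient depends on $\kappa+\tau_{\max}$, whereas the one in (2) depends only on $\kappa$. Some dependence on $\tau_{\max}$ is unavoidable here because rounds may be empty. A lone client can be absent for order $\rho\tau_{\max}$ rounds with constant probability.

Assumption 1 starts the chains at stationarity. For another initial law and compact $W$, the server can wait $t_0$ rounds before training. This adds at most $\sum_c2^{-\lfloor t_0/\tau_c\rfloor}$ times the largest error on $W$.

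## VI. Conclusion

We determined, up to universal constants, the worst-case error of FedAvg with non-increasing stepsizes under clustered Markovian availability. Each cluster contributes to the squared distance through its own mixing time, weight and heterogeneity. The objective value pays one more factor, set by the largest product of weight and mixing time. The best non-monotone schedule remains open, as does the exact short-horizon rate for independent clients.

## Appendix

### A. Proof of Theorem 1

#### 1) Additional notation

Translate so that $w_B^*=0$. Up to any fixed round, all random variables take finitely many values. Put $\phi_k(w):=F_k(w)-F_k(0)-\langle g_k,w\rangle$. Then

$$\tfrac\mu2\|w\|^2\le\phi_k(w),\qquad\|\nabla\phi_k(w)\|^2\le2L\phi_k(w),\qquad\sum_kp_k\phi_k=F_B-F_B^*.$$

For an active client, define

$$u_t^k:=\frac1E\sum_{j<E}\nabla\phi_k(w^k_{t,j}),\qquad\xi_t^k:=\frac1E\sum_{j<E}\big[\nabla F_k(w_{t,j}^k,\mathcal B^k_{t,j})-\nabla F_k(w^k_{t,j})\big].$$

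Let $u_{c,t}$, $\xi_{c,t}$ and $D_{c,t}$ be the $q$-weighted sums of $u_t^k$, $\xi_t^k$ and $\phi_k(w_t)$ over $k\in A_t^c$. Let

$$\bar g_c:=\sum_{k\in c}p_kg_k,\qquad G_c:=\sum_{k\in A_t^c}q_kg_k-\bar g_c,\qquad Q_c:=\sum_{k\in A_t^c}q_k .$$

Both $G_c$ and $Q_c$ are functions of $Z_t^c$. Dropping the index $c$ from $u$, $\xi$, $D$, $G$ or $Q$ denotes the sum over clusters, and $Z_t:=(Z_t^c)_c$. Since $\sum_c\bar g_c=0$, the update is

$$w_{t+1}=\mathbf{Proj}_W\big(w_t-\gamma_t(G+u_t+\xi_t)\big).$$

We also write $r_t:=\mathbb E\|w_t\|^2$, $\mathcal D_{c,t}:=\mathbb ED_{c,t}$, $\mathcal D_t:=\mathbb ED_t$ and $\Phi_t:=\Phi(\gamma_t)$. Let $\Sigma_c$ and $\Lambda^c$ be the parts of the sums $\sigma^2$ and $\Lambda$ that come from cluster $c$. The symbol $\mathbb E_t$ conditions on $Z_0,\dots,Z_t$ and on the batches of earlier rounds.

By (3), each of $\gamma_t\rho L$, $\eta_tEL$ and $\gamma_t\mu\rho\tau_{\max}$ is at most $1/24$. In particular $\gamma_t\tau_c\le\min\{1/\mu,\vartheta_c(\gamma_t)\}$, so

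$$\gamma_t\sigma^2+\gamma_t\sum_c\tau_c\zeta_c^2+L\gamma_t^2\Lambda\le\Phi_t.\tag{5}$$

#### 2) Key lemmas and results

**Lemma 1 (One round).** *We have $\mathbb E\|\xi_{c,t}\|^2\le\Sigma_c$ and $\mathbb E\|u_{c,t}\|^2\le\rho_cL(5\mathcal D_{c,t}+24L\gamma_t^2\Lambda^c)$. Moreover,*

$$\mathbb E_t\|w_{t+1}\|^2\le\|w_t\|^2-\gamma_tD_t-2\gamma_t\langle G,w_t\rangle+\gamma_tN_t,\tag{6}$$

*where $N_t\ge0$ is a function of $Z_t$ with $\mathbb EN_t\lesssim\Phi_t$.*

*Proof.* The noise terms are martingale differences in $j$ and are conditionally independent across clients. This gives the first claim.

For an active client, let $M^2:=\max_{j<E}\mathbb E_t\|w^k_{t,j}-w_t\|^2$. Minkowski's inequality gives

$$M\le\eta_t(E-1)\big(\|\nabla\phi_k(w_t)\|+\|g_k\|+LM\big)+\eta_t\sqrt{E-1}\,\sigma_k .$$

We absorb the term in $M$, square, and use $\eta_tEL\le1/24$ to obtain

$$LM^2\le\phi_k(w_t)/24+12L\gamma_t^2\Lambda_k .$$

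Convexity gives $\langle\nabla\phi_k(y),y\rangle\ge\phi_k(y)$. Together with smoothness, it yields $\langle\nabla\phi_k(y),w\rangle\ge\phi_k(w)-\frac L2\|w-y\|^2$. Hence

$$
\begin{aligned}
\mathbb E_t\langle u^k_t,w_t\rangle&\ge\tfrac{47}{48}\phi_k(w_t)-6L\gamma_t^2\Lambda_k,\\
\mathbb E_t\|u_t^k\|^2&\le4L\phi_k(w_t)+2L^2M^2\le L\big(5\phi_k(w_t)+24L\gamma_t^2\Lambda_k\big).
\end{aligned}
$$

The second claim follows from $\|\sum q_ku^k_t\|^2\le(\sum q_k)\sum q_k\|u_t^k\|^2$.

For (6), drop the projection, expand the square, and use $\|G+u_t+\xi_t\|^2\le3(\|G\|^2+\|u_t\|^2+\|\xi_t\|^2)$. The coefficient of $\gamma_tD_t$ is at most $-\frac{47}{24}+\frac{15}{24}<-1$. We can take

$$N_t=3\gamma_t\|G\|^2+\frac{3\gamma_t}E\sum_{k\in A_t}q_k^2\sigma_k^2+15L\gamma_t^2\sum_{k\in A_t}q_k\Lambda_k .$$

Independence of the clusters gives $\mathbb E\|G\|^2=\sum_c\zeta_c^2$, and (5) completes the proof. ∎

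We next measure how much a random vector $X$ depends on a state $Z\sim\nu_c$. With $W_2$ the quadratic Wasserstein distance, put

$$\delta(X,Z)^2:=\sum_z\nu_c(z)\,W_2^2\big(\mathcal L(X\mid Z=z),\mathcal L(X)\big).$$

**Lemma 2 (Dependence on a state).**

*(a) On an extended probability space there is a vector $\tilde X$, distributed as $X$ and independent of $Z$, with $\mathbb E\|X-\tilde X\|^2=\delta(X,Z)^2$.*

*(b) If $\Psi$ is a deterministic nonexpansive map, then $\delta(X',Z)\le\delta(X,Z)+2(\mathbb E\|X'-\Psi(X)\|^2)^{1/2}$.*

*(c) If $Z'$ has law $P_c^m(Z,\cdot)$ given $(X,Z)$, then $\delta(X,Z')^2\le4\,\mathrm{tv}_c(m)\,\delta(X,Z)^2$.*

*Proof.* For (a), use an optimal coupling for each value of $Z$.

For (b), a nonexpansive map does not increase $W_2$, so $\delta(\Psi(X),Z)\le\delta(X,Z)$. Replacing $\Psi(X)$ by $X'$ moves the conditional laws and the marginal law. By the triangle inequality, each of the two changes costs at most $(\mathbb E\|X'-\Psi(X)\|^2)^{1/2}$.

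For (c), let $\mathsf m_z:=\mathcal L(X\mid Z=z)$ and $e_z:=W_2(\mathsf m_z,\mathcal L(X))$. Given $Z'=z'$, the law of $X$ is the mixture of the $\mathsf m_z$ with weights $\nu^{z'}(z):=\nu_c(z)P_c^m(z,z')/\nu_c(z')$. Let $(U,U')$ be a maximal coupling of $\nu^{z'}$ and $\nu_c$. Joint convexity of $W_2^2$ gives

$$W_2^2\big(\mathcal L(X\mid Z'=z'),\mathcal L(X)\big)\le2\,\mathbb E\big[(e_U^2+e_{U'}^2)\mathbf 1_{U\ne U'}\big]=2\sum_z|\nu^{z'}(z)-\nu_c(z)|\,e_z^2 .$$

Multiply by $\nu_c(z')$ and sum over $z'$. The right-hand side becomes $2\sum_z\nu_c(z)e_z^2\sum_{z'}|P_c^m(z,z')-\nu_c(z')|$, which proves (c). ∎

Let $\mathcal G_c$ be generated by the chains and batches of all clusters other than $c$, over all rounds. Conditionally on $\mathcal G_c$, the chain $Z^c$ keeps its law and the batches of cluster $c$ remain independent. Let $\delta_{c,t}^2$ be the expectation of $\delta(w_t,Z_t^c)^2$ computed under this conditional law, and set

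$$\Delta_t:=\sum_c\delta_{c,t}^2/\vartheta_c(\gamma_t).$$

**Lemma 3 (Total dependence on the clusters).** *For every $n$,* $\;\sum_{t<n}a_t\Delta_t\lesssim\sum_{t<n}a_t(\mathcal D_t+\Phi_t)$.

*Proof.* Fix $c$. Let $\mathcal T_i^k$ be the map formed by the $E$ local steps of client $k$ in round $i$. The other clusters act through

$$\mathcal N_i(w):=w+\eta_s\sum_{k\in A_i\setminus c}q_k\big(\mathcal T^k_i(w)-w\big).$$

We first show that $\mathcal N_i$ is nonexpansive. With one cluster it is the identity. Otherwise, call a map $\mathcal T$ *$\epsilon$-averaged* if $\mathcal T-(1-\epsilon)\mathrm{Id}$ is $\epsilon$-Lipschitz. By co-coercivity, a gradient step on a convex $L$-smooth loss is $(\eta_iL/2)$-averaged. The identity

$$\mathcal T'\circ\mathcal T-(1-\epsilon)(1-\epsilon')\mathrm{Id}=\big(\mathcal T'-(1-\epsilon')\mathrm{Id}\big)\circ\mathcal T+(1-\epsilon')\big(\mathcal T-(1-\epsilon)\mathrm{Id}\big)$$

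shows that $\mathcal T_i^k$ is $\epsilon$-averaged with $\epsilon=1-(1-\eta_iL/2)^E\le\eta_iEL/2$. Since $\eta_s\rho\epsilon\le1$, the map $\mathcal N_i$ is a convex combination of nonexpansive maps.

Put $m:=8\tau_c$ and $s:=\max\{0,t-m\}$. Define an auxiliary sequence by $\hat w_s=w_s$ and

$$\hat w_{i+1}=\mathbf{Proj}_W\big(\mathcal N_i(\hat w_i)-\gamma_i\bar g_c\big).$$

Thus $\hat w_t$ is the image of $w_s$ under a $\mathcal G_c$-measurable nonexpansive map. The difference $y_i:=w_i-\hat w_i$ satisfies

$$\|y_{i+1}\|\le\|\mathcal N_i(w_i)-\mathcal N_i(\hat w_i)-\gamma_i\xi_{c,i}\|+\gamma_i\|G_c+u_{c,i}\|.$$

The noise $\xi_{c,i}$ is centered given $\mathcal G_c$ and the past. Therefore

$$\mathbb E\|y_{i+1}\|^2\le(1+\tfrac1m)\big(\mathbb E\|y_i\|^2+\gamma_i^2\Sigma_c\big)+(1+m)\gamma_i^2\,\mathbb E\|G_c+u_{c,i}\|^2 .$$

Iterating at most $m$ times and using Lemma 1 gives $\mathbb E\|y_t\|^2\lesssim\sum_{i=s}^{t-1}\gamma_i^2X_i$, where

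$$X_i:=\Sigma_c+\tau_c\zeta_c^2+\tau_c\rho_cL\big(\mathcal D_{c,i}+L\gamma_i^2\Lambda^c\big).$$

Now apply Lemma 2(b) and (c) conditionally on $\mathcal G_c$, with $\mathrm{tv}_c(m)\le2^{-8}$. This gives

$$\delta_{c,t}^2\le\tfrac1{32}\delta_{c,t-m}^2+8\,\mathbb E\|y_t\|^2.\tag{7}$$

For $t<m$ the first term is absent, because $w_0$ is deterministic.

Let $\tilde a_t:=a_t/\vartheta_c(\gamma_t)$. For $0\le t-i\le m$, condition (3) gives $a_t\le2a_i$ and $\vartheta_c(\gamma_i)\le4\vartheta_c(\gamma_t)$. Hence $\tilde a_t\le8\tilde a_i$. Multiply (7) by $\tilde a_t$, sum over $t<n$, and absorb the first term on the right:

$$\sum_{t<n}\tilde a_t\delta_{c,t}^2\lesssim\sum_{i<n}a_i\frac{\tau_c\gamma_i^2X_i}{\vartheta_c(\gamma_i)}\le\sum_{i<n}a_i\big(\gamma_i\Sigma_c+\gamma_i\tau_c\zeta_c^2+\mathcal D_{c,i}+L\gamma_i^2\Lambda^c\big).$$

Summing over $c$ and using (5) proves the lemma. ∎

#### 3) Core of the proof

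*Step 1: a Lyapunov function.* The active weight $Q$ may vanish, so we correct $r_t$ with a solution of the Poisson equation. Let $\bar Q_c:=\mathbb EQ_c$, so that $\sum_c\bar Q_c=1$. Define

$$v_c:=\sum_{i\ge0}P_c^i(\bar Q_c-Q_c).$$

The $i$-th term has supremum norm at most $\rho_c\mathrm{tv}_c(i)$ and $L^1(\nu_c)$ norm at most $2\bar Q_c$. Using $\|f\|_2^2\le\|f\|_\infty\|f\|_1$ for the second bound, we get

$$\|v_c\|_\infty\le2\rho_c\tau_c,\qquad\|v_c\|_{L^2(\nu_c)}\le5\tau_c\sqrt{\rho_c\bar Q_c}.$$

Let $P$ be the joint kernel and $v:=2\rho\tau_{\max}+\sum_cv_c$. Then $0\le v\le4\rho\tau_{\max}$ and $Pv=v-1+Q$. Set

$$\beta_t:=\mu\gamma_t/4,\qquad V_t:=\mathbb E\big[(1+\beta_tv(Z_t))\|w_t\|^2\big],\qquad b_t:=1+\beta_tPv(Z_t).$$

We have $r_t\le V_t\le2r_t$ and $1\le b_t\le2$.

The sequence $\beta_t$ is non-increasing, and $Z_{t+1}$ is conditionally independent of $w_{t+1}$ given $Z_t$. So $V_{t+1}\le\mathbb E[b_t\|w_{t+1}\|^2]$. Since $\mu Q\|w_t\|^2\le2D_t$, we also have $\mathbb E[b_t\|w_t\|^2]\le V_t-\beta_tr_t+\gamma_t\mathcal D_t/2$. Multiplying (6) by $b_t$ therefore gives

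$$V_{t+1}\le V_t-\frac{\mu\gamma_t}4r_t-\frac{\gamma_t}2\mathcal D_t-2\gamma_t\,\mathbb E[b_t\langle G,w_t\rangle]+2\gamma_t\mathbb EN_t.\tag{8}$$

*Step 2: the correlation term.* Consider first the clusters with $\vartheta_c(\gamma_t)>1/\mu$. Their $G_c$ are independent and centered, and their $\zeta_c^2$ sum to at most $\mu\Phi_t$. By Cauchy–Schwarz, they contribute at most $2\sqrt{\mu\Phi_tr_t}$ to $|\mathbb E[b_t\langle G,w_t\rangle]|$.

For each remaining cluster, replace $w_t$ by the copy given by Lemma 2(a) conditionally on $\mathcal G_c$. The replacement costs at most $2\zeta_c\delta_{c,t}$. Since $\mathbb E[b_tG_c\mid\mathcal G_c]=\beta_t\,\mathbb E[(P_cv_c)\,G_c]$, we obtain

$$|\mathbb E[b_t\langle G_c,w_t\rangle]|\le2\zeta_c\delta_{c,t}+5\beta_t\tau_c\zeta_c\sqrt{\rho_c\bar Q_c\,r_t}.$$

Sum over these clusters and apply Cauchy–Schwarz. The first terms total at most $2\sqrt{\Phi_t\Delta_t}$. The second terms total at most

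$$5\beta_t\Big(\bar\tau\,r_t\sum_c\tau_c\zeta_c^2\Big)^{1/2}\lesssim\sqrt{\mu\Phi_tr_t},$$

by (5) and $\mu\gamma_t\bar\tau\le1$. Young's inequality absorbs the terms in $\sqrt{r_t}$ into half of $\mu\gamma_tr_t/4$. Thus, for a universal constant $C$,

$$V_{t+1}\le\Big(1-\frac{\mu\gamma_t}{16}\Big)V_t-\frac{\gamma_t}2\mathcal D_t+C\gamma_t\big(\Phi_t+\sqrt{\Phi_t\Delta_t}\big).$$

*Step 3: summation.* Multiply by $\Omega_{t+1}$ and sum over $t<n$. By Lemma 3 and Young's inequality,

$$C\sum_{t<n}a_t\sqrt{\Phi_t\Delta_t}\le\frac14\sum_{t<n}a_t\mathcal D_t+C'\sum_{t<n}a_t\Phi_t$$

for a universal $C'$. Absorbing the first sum and applying Lemma 3 once more gives

$$\Omega_nr_n+\sum_{t<n}a_t(\mathcal D_t+\Delta_t)\lesssim R^2+\sum_{t<n}a_t\Phi_t.\tag{9}$$

*Step 4: the objective.* The function $\psi:=\sum_{k\in A_t^c}q_k\phi_k$ is nonnegative and $\rho_cL$-smooth, so

$$\psi(\tilde w)\le2\psi(w)+\rho_cL\|\tilde w-w\|^2 .$$

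Take $w=w_t$, and let $\tilde w$ be its copy from Lemma 2(a), which is independent of $Z_t^c$. Then $\mathbb E\psi(\tilde w)=\mathbb E\sum_{k\in c}p_k\phi_k(w_t)$. With $s_t:=\gamma_tL\bar\tau$, we have $\rho_cL\vartheta_c(\gamma_t)\le s_t+s_t^2$. Summing over $c$ yields

$$\mathbb E[F_B(w_t)-F_B^*]\le2\mathcal D_t+(s_t+s_t^2)\Delta_t\le2(1+s_t^2)(\mathcal D_t+\Delta_t).$$

Together with (9), this proves (4). ∎

### B. Proof of Theorem 2

For large $C_0$, the index $I\ge0$ exists and $\gamma^{(I)}<1024/(\mu T)$. Stages $1,\dots,I$ take at most $98/(\mu\gamma^{(I)})\le T/4$ rounds. Since $\gamma^{(J)}>\gamma_{\rm fin}/2$ and $\bar\tau\le T$, we have $J-I\le11+\log_2\kappa$. The stages between $I$ and $J$ therefore take at most $T/4$ rounds, and stage $J$ has at least $T/4$. Every stage lasts at least $8\tau_{\max}$ rounds, so (3) holds.

Let $t_i$ be the first round after stage $i$. In each of the stages $1,\dots,I$, the sequence $\Omega$ grows by a factor at least $e^3>16$. The function $\Phi$ is non-decreasing and satisfies $\Phi(2\gamma)\le4\Phi(\gamma)$. Also $a_t=16(\Omega_{t+1}-\Omega_t)/\mu$. For $t_I\le n\le T$ we therefore have

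$$\sum_{t<n}a_t\Phi_t\le\frac{16}\mu\,\Phi(\gamma^{(I)})\Big(\Omega_{t_I}\sum_{i\le I}4^{-(I-i)}+\Omega_n\Big)\lesssim\frac{\Omega_n}\mu\,\Phi\Big(\frac1{\mu T}\Big)=\Omega_n\Big(\mathcal R_T+\frac{\kappa\Lambda}{\mu^2T^2}\Big).$$

Stage $0$ gives $\Omega_n\ge e^{c_0T/T_0}$. The right-hand side of (4) is thus $\lesssim\Omega_nB_T$. Hence $r_n\lesssim B_T$ throughout stage $J$, and convexity gives the first claim.

In stage $J$ we have $\gamma_tL\bar\tau\le1$ and $\mu\gamma_t\le1/T$, so $a_t\ge\gamma_{\rm fin}\Omega_T/4$. Inequality (4) with $n=T$ and Jensen's inequality give

$$\mathbb E[F_B(\bar w)-F_B^*]\lesssim\frac{B_T}{\gamma_{\rm fin}T}=\max\{\mu,L\bar\tau/T\}\,B_T.\qquad∎$$

### C. Proof of Theorem 3

#### 1) The instance

Let $C_1$ and $C_2$ be large universal constants, chosen in this order. Put $n_c:=\max\{1,\lfloor\tau_c/C_1\rfloor\}$, so that $n_c\asymp\tau_c$ and $n_c\le T$. Call a cluster *rotating* if $\kappa\rho_c\tau_c\ge C_2T$, and *plain* otherwise.

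The model consists of a scalar $x$ and one block in $\mathbb R^3$ for each rotating cluster. Cluster $c$ has one client of weight $\rho_c$ for each state of its chain, and only the client of the current state is active. Unless modified below, a client's loss is $\frac\mu2\|\cdot\|^2$ on every block. Each dataset has two samples, with losses $F_k(w)\pm\sigma_kx$, where $\sigma_k^2=E\sigma^2/\sum_c\rho_c^2$. Batches have size one.

*Plain clusters.* The state $Y_t^c\in\{-1,1\}$ is redrawn uniformly with probability $1/n_c$ in each round. The client of state $Y$ has the additional term $(\zeta_c/\rho_c)Yx$ in its loss.

*Rotating clusters.* Write $n=n_c$. The chain lives on $\mathbb Z_{2n}$. At states $0$ and $n$ it stays with probability $1-1/n$ and advances otherwise. At all other states it advances. Its stationary law is invariant under $j\mapsto j+n$ and gives state $0$ the mass $n/(4n-2)\ge1/4$. Set

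$$\varphi:=\frac\pi n,\quad\gamma_*:=\frac1{150\mu T},\quad\theta:=\min\Big\{1,\frac{\gamma_*\sqrt{\rho_c\mu L}}{2\varphi}\Big\},\quad\mu':=\frac{6\mu}{\rho_c},\quad h:=\frac{\theta\zeta_c}{18\mu}.$$

Because $T\ge\kappa+\tau_{\max}$, a rotating cluster has $\tau_c\ge C_2$ and $\kappa\rho_c\ge C_2$. For large $C_2$ it follows that

$$n\ge2,\qquad\kappa\rho_c\theta^2\ge18,\qquad\theta^2\asymp\min\Big\{1,\frac{\tau_c}T+\frac{\kappa\rho_c\tau_c^2}{T^2}\Big\}.\tag{10}$$

We may assume $\zeta_c>0$; otherwise we treat the cluster as plain.

Let $\mathbf r_j$ and $\mathbf t_j$ be the radial and tangential unit vectors at angle $j\varphi$ in the horizontal plane, and let $\mathbf e$ be the vertical unit vector. In *frame $j$*, write the block as $h(\theta y_1\mathbf r_j+\theta y_2\mathbf t_j+y_3\mathbf e)$. On this block, client $j$ has the loss

$$\mu'h^2\big[(y_1-2)^2-(y_1-2)(y_3-1)+(y_3-1)^2\big]+\tfrac L2h^2\theta^2y_2^2 .$$

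Its Hessian has eigenvalue $L$ along $\mathbf t_j$. In the basis $(\mathbf r_j,\mathbf e)$ it equals

$$\mu'\begin{pmatrix}2/\theta^2&-1/\theta\\-1/\theta&2\end{pmatrix},$$

whose eigenvalues lie in $[\mu',3\mu'/\theta^2]\subseteq[\mu,L]$ by (10). The gradient at the origin is $-(\zeta_c/\rho_c)\mathbf r_j$, which has stationary mean zero.

*Rare clients.* Let $c^*$ maximize $\rho_c\tau_c$. We extend its state by an independent bit, redrawn with probability $1/n_{c^*}$ from the Bernoulli law with mean $\beta:=n_{c^*}/(4T)$. The clients of the states with bit $1$ have loss $\frac L2\|w\|^2$.

*Checking the parameters.* From any state, a rotating chain reaches $0$ within $3n$ steps with probability at least $1/2$. It then stays there for $3n$ steps with probability at least $4^{-3}$. Thus $P^{3n}(j,0)\ge2^{-7}$, and the chain mixes in $O(n)$ steps. The plain chains and the bit also mix in $O(n_c)$ steps, and in one step when $n_c=1$. For large $C_1$, all mixing times are therefore at most $\tau_c$.

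We have $w_B^*=0$ and $\|g_k\|\le\zeta_c/\rho_c$ for $k\in c$. The claims on heterogeneity, noise and $\Lambda$ follow, using $\sum_c\rho_c^2\ge\min_c\rho_c$.

Start the scalar at $x_0=\sqrt{\mathcal R_T/2}$, and start each rotating block at $y=(2,0,1)$ in frame $0$. Such a block has squared norm at most $5h^2$, so $R^2\le\mathcal R_T$.

The rare clients have total importance $\beta\rho_{c^*}$. Hence

$$F_B(w)-F_B^*\ge\tfrac12\max\{\mu,\beta\rho_{c^*}L\}\|w\|^2\gtrsim\mu(1+\kappa\bar\tau/T)\|w\|^2 .$$

It remains to prove $\mathbb E\|\hat w\|^2\gtrsim\mathcal R_T$.

The bit is $0$ in all of the first $T$ rounds with probability at least $1-\beta-T\beta/n_{c^*}\ge1/2$. We condition on this event, which is independent of all other randomness. The recursions below keep the iterates in a bounded set that does not depend on the schedule. We take for $W$ a ball containing that set and all local minimizers in its interior, so the projection is inactive.

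#### 2) The scalar block

Put $\epsilon_t:=\eta_s(1-(1-\eta_t\mu)^E)$, so that $0\le\epsilon_t\le\gamma_t\mu\le1$. Then

$$x_{t+1}=(1-\epsilon_t)x_t-\frac{\epsilon_t}\mu\Big(\sum_{c\text{ plain}}\zeta_cY_t^c+\xi_t\Big).$$

Each active client contributes to $\xi_t$ its weight times a convex combination of its $E$ noise terms. The $\xi_t$ are therefore independent and centered, with variance at least $\sigma^2$. The scalar part of $\hat w$ is

$$\hat x=\lambda x_0-\frac1\mu\sum_{t<T}\lambda_t\Big(\sum_{c\text{ plain}}\zeta_cY_t^c+\xi_t\Big),$$

where $\lambda$ and the $\lambda_t$ are deterministic, nonnegative, and sum to one.

The covariances $\mathbb EY_s^cY_t^c=(1-1/n_c)^{|t-s|}$ are nonnegative, and they are at least $1/e$ within an interval of $n_c$ rounds. Split time into $\lceil T/n_c\rceil$ such intervals. Cauchy–Schwarz gives

$$\mathbb E\Big(\sum_t\lambda_tY_t^c\Big)^2\ge\frac{(1-\lambda)^2n_c}{2eT},\qquad\sum_t\lambda_t^2\ge\frac{(1-\lambda)^2}T.$$

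Either $\lambda\ge1/2$, in which case the initial point suffices, or $1-\lambda\ge1/2$. In both cases

$$\mathbb E\hat x^2\gtrsim\frac{\sigma^2+\sum_{c\text{ plain}}\tau_c\zeta_c^2}{\mu^2T}.\tag{11}$$

For a plain cluster, the minimum in the definition of $\mathcal R_T$ is $\asymp\tau_c/T$. So (11) accounts for the noise and for all plain clusters.

#### 3) A rotating block

We show that if the chain starts at $0$, then $y_3\ge1/6$ in every round $t\le T$. Vector inequalities below are entrywise. We omit the round index from $\gamma$, $\eta$ and $\epsilon$.

*Step 1: one round.* In the current frame, a local step multiplies $(y_1-2,\,y_3-1)$ by $\mathrm{Id}-\eta H$ and multiplies $y_2$ by $1-\eta L$, where

$$H:=\mu'\begin{pmatrix}2/\theta^2&-1/\theta^2\\-1&2\end{pmatrix}.$$

The diagonal entries of $H$ are at most $L$, and $\eta EL\le1$. Hence $\mathrm{Id}-\eta H\ge(1-\eta L)\mathrm{Id}$ entrywise. Define

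$$S:=\mathrm{Id}-\eta_s\big(\mathrm{Id}-(\mathrm{Id}-\eta H)^E\big),\qquad s:=1-\eta_s\big(1-(1-\eta L)^E\big).$$

Then $0\le s\le1-\gamma L/2$. All entries of $S$ are nonnegative, with $S_{11}\ge s$ and $S_{22}\ge1-2\gamma\mu'$. From $\mathrm{Id}-S=\eta_s\eta\sum_{i<E}(\mathrm{Id}-\eta H)^iH$ we get

$$(\mathrm{Id}-S)v\ge\tfrac\gamma2Hv\qquad\text{whenever }Hv\ge0.\tag{12}$$

Taking $v=(2,1)$ shows that $u:=(\mathrm{Id}-S)(2,1)\ge0$. In particular $2S_{21}+S_{22}\le1$, so $S_{22}\le1$ and $S_{21}\le\gamma\mu'$.

Let $\mathcal T$ map $(y_1,y_3)$ to $S(y_1,y_3)+u$ and $y_2$ to $sy_2$. The other clusters only shrink this block, so a round maps $y$ to

$$y'=\rho_c\mathcal T(y)+(1-\rho_c)(1-\epsilon)y .$$

The change of frame then rotates $(y_1',y_2')$ by an angle $0$ or $\varphi$.

*Step 2: an invariant cylinder.* Suppose $y_1^2+y_2^2\le4$ and $|y_3|\le1$. Since $s\le S_{11}$, the horizontal part of $\mathcal T(y)$ has norm at most $2S_{11}+S_{12}+u_1=2$. Its vertical part has modulus at most $2S_{21}+S_{22}+u_2=1$. The cylinder is convex, contains the origin and is invariant under rotations, so the iterates never leave it.

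Define the deficit $d:=(2-y_1,\,1-y_3)$. Then $0\le d\le(4,2)$, and one round gives

$$d'\le\big((1-\rho_c)\mathrm{Id}+\rho_cS\big)d+\gamma\mu\,(2,1),\qquad|y_2'|\le(1-\rho_c\gamma L/2)\,|y_2|.\tag{13}$$

*Step 3: rounds with $\gamma\ge\gamma_*$.* By monotonicity these rounds form an initial segment. We claim that they preserve

$$d\le v:=(1,\tfrac23),\qquad|y_2|\le\ell:=\frac{4\varphi}{\rho_c\gamma_*L}.$$

Both conditions hold at the start. We have $\frac{\rho_c}2Hv=\mu(4/\theta^2,1)$, so (12) and (13) give

$$d'\le\big(1-2\gamma\mu/\theta^2,\ \tfrac23\big),\qquad|y_2'|\le\ell-2\varphi .$$

The rotation increases $|y_2'|$ by at most $2\varphi$. It changes $y_1'$ by at most

$$\varphi^2+\varphi\ell\le\frac{5\varphi^2}{\rho_c\gamma_*L}\le\frac{2\gamma_*\mu}{\theta^2}.$$

The first inequality uses $\gamma_*L\le\gamma L\le1$, and the second uses the definition of $\theta$. This proves the claim.

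*Step 4: rounds with $\gamma<\gamma_*$.* By (13), each such round increases $d_2$ by at most $4\rho_cS_{21}+\gamma\mu\le25\gamma_*\mu$. The total increase is at most $25\gamma_*\mu T=1/6$. Hence $d_2\le5/6$, that is, $y_3\ge1/6$ in all rounds.

The vertical direction is the same in every frame, so this block of $\hat w$ has norm at least $h/6$. The chain starts at $0$ with probability at least $1/4$. The block therefore contributes $\gtrsim\theta^2\zeta_c^2/\mu^2$ to $\mathbb E\|\hat w\|^2$. Summing over the rotating clusters and using (10) and (11) gives $\mathbb E\|\hat w\|^2\gtrsim\mathcal R_T$. ∎

### D. Proof of Proposition 1

Use the notation of Appendix A, and let $\bar g:=\nabla F(0)=\sum_k(\alpha_k-p_k)g_k$. Strong convexity gives $F(0)-F(w^*)\le\|\bar g\|^2/(2\mu)$. Moreover,

$$F(w)-F(0)=\langle\bar g,w\rangle+\sum_k\alpha_k\phi_k(w)\le\frac{\|\bar g\|^2}{2\mu}+\frac\mu2\|w\|^2+\sum_k\alpha_k\phi_k(w).$$

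The middle term is at most $F_B(w)-F_B^*$. The last term is at most $\min\{\kappa,\max_k\alpha_k/p_k\}$ times the same quantity. Finally, Cauchy–Schwarz, smoothness and $F_B(0)\le F_B(w^*)$ give

$$\|\bar g\|^2\le\chi^2\sum_kp_k\|g_k\|^2\le2L\chi^2\sum_kp_k\big(F_k(0)-\min F_k\big)\le2L\chi^2\Gamma.\qquad∎$$
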